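# Strong Consistency of the Lasso by Binary Expansion of the Design

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chatterjee and Lahiri (2011) proved that the Lasso estimator is strongly consistent when the errors are integrable with mean zero and the penalty parameter is $o(n)$. We give a short, self-contained proof under the same hypotheses. Writing the covariates in base 2 turns the weighted sum of the errors into a series of ordinary sample means with geometrically small coefficients, and the limit can then be taken term by term. No variance is computed, and neither summation by parts, Kronecker's lemma nor a convergence theorem for series of independent variables is needed. The method also gives their results on large penalties, and their almost sure rate bound without the assumption of bounded covariates.

*AMS (2000) subject classification.* Primary 62J07; secondary 60F15.

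*Keywords and phrases.* Lasso, weighted strong law, maximal inequality, binary expansion.

## 1 Introduction

Suppose that we observe

$$y_i=\mathbf x_i'\boldsymbol\beta+\epsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$

with nonrandom covariates $\mathbf x_i\in\mathbb R^p$, an unknown $\boldsymbol\beta\in\mathbb R^p$ and iid errors $\epsilon_i$. The dimension $p$ does not vary with $n$. Given a penalty parameter $\lambda_n\ge0$, the Lasso estimator of Tibshirani (1996) is

$$\widehat{\boldsymbol\beta}_n=\operatorname*{argmin}_{\mathbf b\in\mathbb R^p}\Big\{\sum_{i=1}^n(y_i-\mathbf x_i'\mathbf b)^2+\lambda_n\sum_{j=1}^p|b_j|\Big\}. \tag{1.2}$$

Knight and Fu (2000) proved weak consistency of $\widehat{\boldsymbol\beta}_n$ for errors with finite variance. The main theorem of Chatterjee and Lahiri (2011), their Theorem 2.1, gives almost sure convergence from a first moment alone. The purpose of this paper is to simplify its proof.

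The first-order condition for (1.2) reduces the theorem to the following weighted strong law for centered, integrable iid errors:

$$\sum_{i=1}^na_i^2=O(n)\quad\Longrightarrow\quad\frac1n\sum_{i=1}^na_i\epsilon_i\to0\quad\text{with probability (w.p.) }1. \tag{1.3}$$

The difficulty is that the weights may be unbounded while the errors have no second moment. Chatterjee and Lahiri truncate $\epsilon_i$ at level $i$ and control the resulting bias. They then bound $\sum_{i\ge j}a_i^2/i^2$ by summation by parts and sum the truncated variances. A convergence theorem for random series and Kronecker's lemma finish their argument.

We replace these steps by one observation. If every weight is 0 or 1, then (1.3) follows from the ordinary strong law, because a nonrandom subsequence of an iid sequence is iid. Binary expansion writes any nonnegative weight sequence as a combination of such sequences. After rescaling, the hypothesis of (1.3) allows the digit of value $2^k$ to occur at most $4^{-k}n$ times among the first $n$ weights. That digit therefore contributes a sample mean multiplied by a number no larger than $2^{-|k|}$.

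The argument needs two textbook facts about unweighted sample means: the maximal inequality and the strong law. The strong law is itself the special case $p=1$, $\mathbf x_i=1$, $\lambda_n=0$ of the theorem. We include the few lines that prove both facts. The whole proof then rests on basic integration theory, the Borel–Cantelli lemma and Kolmogorov's zero–one law.

We close the introduction with the related literature. The law (1.3) predates its use for the Lasso. Baxter et al. (2004) proved it with any exponent $q>1$ in place of 2. Further weighted laws are in Lin and Weber (2007) and Chen and Gan (2007), and connections with least squares are in Chen et al. (1996) and Cohen and Lin (2009).

There are also other standard routes to (1.3). One can use the counting criterion of Jamison et al. (1965). That criterion is itself proved by truncation and a series theorem, and its hypothesis must still be verified. One can instead work along geometric blocks of sample sizes, as in Etemadi (1981). This avoids the series theorem but keeps the growing truncation level, the recentering and the sum of variances.

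Our tools are classical. Expanding a function dyadically into indicators and summing weak-type bounds are familiar devices in harmonic analysis; for the second, see Stein and Weiss (1969). The proof of the maximal inequality is Garsia's (1965), and the passage from it to the strong law follows the usual proof of the ergodic theorem. Curien (2021) gives another short proof of the unweighted law. The first-order condition for the Lasso is standard (Osborne et al., 2000). Our contribution is the derivation of (1.3) from binary digits. We have not seen it elsewhere, although we have not checked the full text of every paper on weighted laws cited above.

Section 2 states the results and Section 3 proves them.

## 2 Main Results

*2.1. Strong consistency.* Throughout, the design satisfies

$$\boldsymbol C_n:=\frac1n\sum_{i=1}^n\mathbf x_i\mathbf x_i'\to\boldsymbol C,\qquad\boldsymbol C\text{ nonsingular}. \tag{2.1}$$

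Hence, for all large $n$, the matrix $\boldsymbol C_n$ is positive definite and (1.2) has exactly one minimizer. Our three theorems are numbered to match their counterparts in Chatterjee and Lahiri (2011). The first is the main one.

**Theorem 2.1.** *Assume (2.1), and let the errors be iid with $\mathbf E|\epsilon_1|<\infty$ and $\mathbf E\epsilon_1=0$. If $\lambda_n=o(n)$, then $\widehat{\boldsymbol\beta}_n\to\boldsymbol\beta$ w.p. 1.*

The exceptional null set in our proof does not depend on the penalty. Thus $\lambda_n$ may be chosen from the data, provided $\lambda_n/n\to0$ w.p. 1. The next result shows that the growth condition on $\lambda_n$ cannot be relaxed.

**Theorem 2.2.** *Let the design and the errors be as in Theorem 2.1.*

*(a) If $\lambda_n/n\to a\in(0,\infty)$, then $\widehat{\boldsymbol\beta}_n-\boldsymbol\beta$ converges w.p. 1 to the unique minimizer of*

$$V(\mathbf u)=\mathbf u'\boldsymbol C\mathbf u+a\sum_{j=1}^p\big(|\beta_j+u_j|-|\beta_j|\big).$$

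*(b) If $\lambda_n/n\to\infty$, then w.p. 1, $\widehat{\boldsymbol\beta}_n=\mathbf 0$ for all large $n$.*

*2.2. Rates of convergence.* Under a higher moment, the same expansion gives a rate.

**Theorem 2.3.** *Let the design and the errors be as in Theorem 2.1, and suppose also that $\mathbf E|\epsilon_1|^\alpha<\infty$ for some $\alpha\in(1,2)$. If $\lambda_n=O(n^{1/\alpha})$, then*

$$\|\widehat{\boldsymbol\beta}_n-\boldsymbol\beta\|=O\big(n^{-(\alpha-1)/\alpha}\big)\quad\text{w.p. }1.$$

Chatterjee and Lahiri obtain this bound under the additional condition $\sup_i\|\mathbf x_i\|<\infty$. Our proof of Theorem 2.3 quotes two classical results on unweighted sums. Neither is used for Theorem 2.1 or Theorem 2.2.

## 3 Proofs

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\|\cdot\|_1$ for the $\ell_1$ norm, and $\mathbb 1(\cdot)$ for an indicator. Put $\boldsymbol W_n=n^{-1}\sum_{i=1}^n\mathbf x_i\epsilon_i$. The first lemma records the two textbook facts, and the second contains the new argument.

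**Lemma 3.1.** *Let $\xi_1,\xi_2,\dots$ be iid and integrable, and let $\bar\xi_m=m^{-1}\sum_{i=1}^m\xi_i$. Then*

*(a) $\mathbf P(\sup_m|\bar\xi_m|>t)\le\mathbf E|\xi_1|/t$ for every $t>0$;*

*(b) $\bar\xi_m\to\mathbf E\xi_1$ w.p. 1.*

**Proof of Lemma 3.1.** Passing to $|\xi_i|$ in (a) and to $\xi_i^{\pm}$ in (b), we may assume $\xi_i\ge0$.

(a) Let $R_n=\max_{0\le m\le n}\sum_{i=1}^m(\xi_i-t)$, and define $\widetilde R_n$ in the same way from $\xi_2,\dots,\xi_{n+1}$. Both are nonnegative and they have the same finite mean. If $R_n>0$, the maximum occurs at some $m\ge1$, so $R_n\le\xi_1-t+\widetilde R_n$. Hence, in all cases,

$$t\,\mathbb 1(R_n>0)\le\xi_1+\widetilde R_n-R_n .$$

Take expectations, and note that the events $\{R_n>0\}$ increase to $\{\sup_m\bar\xi_m>t\}$.

(b) For $t>\mathbf E\xi_1$, the tail event $\{\limsup\bar\xi_m>t\}$ has probability less than 1 by (a), and so has probability 0. Thus $\limsup\bar\xi_m\le\mathbf E\xi_1$ w.p. 1. Applying this to the variables $(c-\xi_i)^+\ge c-\xi_i$ gives

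$$\liminf\bar\xi_m\ge c-\mathbf E(c-\xi_1)^+=\mathbf E\min(\xi_1,c)\quad\text{w.p. }1.$$

Let $c\to\infty$ through the integers. □

**Lemma 3.2.** *Let the $\epsilon_i$ be iid with $\mathbf E|\epsilon_1|<\infty$ and $\mathbf E\epsilon_1=0$. If the real numbers $a_i$ satisfy $\sum_{i=1}^na_i^2=O(n)$, then $n^{-1}\sum_{i=1}^na_i\epsilon_i\to0$ w.p. 1.*

**Proof of Lemma 3.2.** Treating $a_i^+$ and $a_i^-$ separately and rescaling, we may assume that $a_i\ge0$ and $\sum_{i=1}^na_i^2\le n$ for all $n$. Expand $a_i=\sum_{k\in\mathbb Z}2^kd_{ik}$ with digits $d_{ik}\in\{0,1\}$. Let $N_{k,n}$ be the number of $i\le n$ with $d_{ik}=1$. Let $A_{k,n}$ be the mean of the corresponding errors $\epsilon_i$, with $A_{k,n}=0$ if there are none. Then

$$\frac1n\sum_{i=1}^na_i\epsilon_i=\sum_{k\in\mathbb Z}\frac{2^kN_{k,n}}{n}\,A_{k,n}. \tag{3.1}$$

Since $N_{k,n}\le n$ and $4^kN_{k,n}\le\sum_{i=1}^na_i^2\le n$, we have

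$$\frac{N_{k,n}}n\le\min(1,4^{-k}),\qquad\text{that is,}\qquad\frac{2^kN_{k,n}}n\le2^{-|k|}. \tag{3.2}$$

For fixed $k$, the errors with $d_{ik}=1$ form a finite or infinite iid sequence. The $k$th term of (3.1) therefore tends to 0 w.p. 1. This follows from Lemma 3.1(b) if the sequence is infinite, and is immediate if it is finite.

By Lemma 3.1(a),

$$\sum_{k\in\mathbb Z}\mathbf P\Big(\sup_n|A_{k,n}|>2^{|k|/2}\Big)\le\mathbf E|\epsilon_1|\sum_{k\in\mathbb Z}2^{-|k|/2}<\infty .$$

By the Borel–Cantelli lemma and (3.2), w.p. 1 the following holds for all but finitely many $k$: the $k$th term of (3.1) is at most $2^{-|k|/2}$ in absolute value for every $n$. So the series converges uniformly in $n$. Since each term tends to 0, so does the sum. □

**Proof of Theorem 2.1.** Changing one coordinate of $\mathbf b$ by $h$ changes the penalty in (1.2) by at most $\lambda_n|h|$. At the minimizer, each partial derivative of the sum of squares is therefore at most $\lambda_n$ in absolute value. The gradient of the sum of squares there is $2n\{\boldsymbol C_n(\widehat{\boldsymbol\beta}_n-\boldsymbol\beta)-\boldsymbol W_n\}$. Hence, for all large $n$,

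$$\|\widehat{\boldsymbol\beta}_n-\boldsymbol\beta\|\le\|\boldsymbol C_n^{-1}\|\Big(\|\boldsymbol W_n\|+\frac{\sqrt p\,\lambda_n}{2n}\Big). \tag{3.3}$$

By (2.1), $\|\boldsymbol C_n^{-1}\|=O(1)$ and $\sum_{i=1}^n\|\mathbf x_i\|^2=n\operatorname{tr}\boldsymbol C_n=O(n)$. Lemma 3.2, applied to each coordinate, gives $\boldsymbol W_n\to\mathbf 0$ w.p. 1. Thus the right side of (3.3) tends to 0 w.p. 1. □

The main theorem is now proved. It remains to treat its two companions.

**Proof of Theorem 2.2.** Fix an outcome for which $\boldsymbol W_n\to\mathbf 0$. The vector $\mathbf u_n=\widehat{\boldsymbol\beta}_n-\boldsymbol\beta$ minimizes

$$V_n(\mathbf u)=\mathbf u'\boldsymbol C_n\mathbf u-2\boldsymbol W_n'\mathbf u+\frac{\lambda_n}n\big(\|\boldsymbol\beta+\mathbf u\|_1-\|\boldsymbol\beta\|_1\big).$$

(a) Inequality (3.3) holds for any penalty, so $\{\mathbf u_n\}$ is bounded. Also $V_n\to V$ uniformly on bounded sets. Passing to the limit in $V_n(\mathbf u_n)\le V_n(\mathbf u)$ shows that every limit point of $\{\mathbf u_n\}$ minimizes $V$. The minimizer is unique because $V$ is strictly convex.

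(b) For every $\mathbf b\in\mathbb R^p$,

$$\begin{aligned}V_n(\mathbf b-\boldsymbol\beta)-V_n(-\boldsymbol\beta)&=\mathbf b'\boldsymbol C_n\mathbf b-2(\boldsymbol C_n\boldsymbol\beta+\boldsymbol W_n)'\mathbf b+\frac{\lambda_n}n\|\mathbf b\|_1\\&\ge\Big(\frac{\lambda_n}n-2\|\boldsymbol C_n\boldsymbol\beta+\boldsymbol W_n\|\Big)\|\mathbf b\|.\end{aligned}$$

For all large $n$ the coefficient of $\|\mathbf b\|$ is positive, which forces $\widehat{\boldsymbol\beta}_n=\mathbf 0$. □

**Proof of Theorem 2.3.** Put $S_m=\epsilon_1+\dots+\epsilon_m$ and $M=\sup_mm^{-1/\alpha}|S_m|$. We use the following two results.

(i) The Marcinkiewicz–Zygmund strong law (Athreya and Lahiri, 2006, Chapter 8): for iid centered summands with $\mathbf E|\epsilon_1|^\alpha<\infty$ and $1<\alpha<2$, we have $m^{-1/\alpha}S_m\to0$ w.p. 1.

(ii) Hoffmann-Jørgensen's theorem (Ledoux and Talagrand, 1991, Corollary 6.12): for independent summands and $0<b_m\uparrow\infty$, if $\sup_m|S_m|/b_m<\infty$ w.p. 1 and $\mathbf E\sup_m|\epsilon_m|/b_m<\infty$, then $\mathbf E\sup_m|S_m|/b_m<\infty$.

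For $t>0$,

$$\mathbf P\Big(\sup_mm^{-1/\alpha}|\epsilon_m|>t\Big)\le\sum_{m\ge1}\mathbf P\big(|\epsilon_1|^\alpha>mt^\alpha\big)\le t^{-\alpha}\,\mathbf E|\epsilon_1|^\alpha .$$

This bound is integrable over $t\ge1$, so (i) and (ii) give $\mathbf EM<\infty$.

Now take $a_i$, $d_{ik}$ and $N_{k,n}$ as in the proof of Lemma 3.2. Put $B_{k,n}=N_{k,n}^{-1/\alpha}\sum_{i=1}^nd_{ik}\epsilon_i$, with $B_{k,n}=0$ if $N_{k,n}=0$. Then

$$n^{-1/\alpha}\sum_{i=1}^na_i\epsilon_i=\sum_{k\in\mathbb Z}2^k\Big(\frac{N_{k,n}}n\Big)^{1/\alpha}B_{k,n}. \tag{3.4}$$

By (3.2), the coefficient of $B_{k,n}$ is at most $2^{-\theta|k|}$, where $\theta=2/\alpha-1\in(0,1)$. Each term tends to 0 w.p. 1, by (i) if $N_{k,n}\to\infty$ and trivially otherwise. Moreover $\mathbf E\sup_n|B_{k,n}|\le\mathbf EM$, so $\sum_k2^{-\theta|k|}\sup_n|B_{k,n}|<\infty$ w.p. 1. By dominated convergence, (3.4) tends to 0 w.p. 1.

Applying this to the rescaled positive and negative parts of each covariate gives $\|\boldsymbol W_n\|=o(n^{-(\alpha-1)/\alpha})$ w.p. 1. The theorem follows from (3.3). □
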